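# Every Finite Lattice Is a Lattice of Model-Irrelevance Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-irrelevance abstractions (bisimulations) of a Markov decision process include the identity and are closed under finest common coarsening. We show that they obey no other law. Every family of partitions of an $n$-element set with these two properties, applied coordinatewise to an $m$-th power of the set, is exactly the family of model-irrelevance abstractions of a one-action MDP. The least $m$ that always suffices is $(1/4+o(1))n^2$. Consequently, every finite lattice is the lattice of all lumpings of a finite Markov chain whose lumpings are also closed under intersection. The deterministic version of this statement is the finite lattice representation problem, for which a negative answer was announced in 2026. Without closure under intersection, we realize every $N$-element lattice with $N$ states, which is optimal in the worst case, and also by a random walk on a cubic graph.

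## 1 Introduction

A state abstraction replaces a decision problem by a smaller one in which some states are no longer told apart. Li, Walsh, and Littman [11] ordered the abstractions of a Markov decision process (MDP) by refinement and compared five types, each defined by the information it retains. They also suggested studying operations on abstractions, including intersection and composition.

Their comparison is *between* types. This paper looks *inside* a type. An MDP may have many abstractions that preserve its model, and anyone who combines such abstractions, or stacks them in a hierarchy, relies on how they fit together. Several questions arise:

- Which partial orders can the model-irrelevance abstractions of an MDP form?
- If certain abstractions preserve the model, which others must?
- Does the answer depend on whether transitions are random?
- How large must an MDP be to exhibit a given pattern?

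Our main result answers the second question completely. Closure under finest common coarsening is the only constraint, even when intersections are taken into account. The proof uses the next state to share a secret about the current one. The sharing is arranged so that an unwanted abstraction can read the secret but cannot predict it, while each wanted abstraction either can predict it or cannot read it. A polynomial argument shows that the number of shares is asymptotically optimal.

Section 2 fixes notation and reviews earlier results. Section 3 proves the characterization and draws its consequences. Section 4 works through three examples, and Section 5 lists what remains open.

## 2 Background & Prior Work

An MDP is a tuple $M=\langle S,A,P,R,\gamma\rangle$ with $S$ and $A$ finite and nonempty and $0<\gamma<1$. Each action $a$ has a reward function $R^a:S\to\mathbb R$ and a *kernel* (stochastic matrix) $P^a$. We write $P_s$ for row $s$ of a kernel $P$, and $(Pf)(s)=\sum_{s'}P_{ss'}f(s')$. A map $S\to S$ is regarded as a deterministic kernel. A Markov chain is an MDP with one action and zero reward.

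An *abstraction* $\phi$ is a function on $S$, identified with the partition it induces. We write $s\sim_\phi t$ if $\phi(s)=\phi(t)$. As in [11], $\phi\succeq\psi$ ("$\phi$ is finer than $\psi$") means that $s\sim_\phi t$ implies $s\sim_\psi t$. The identity $\phi_0$ is the greatest abstraction in this order, and the one-class *null* abstraction is the least. Two operations will be used:

- The *intersection* $\phi\cap\psi$ is the abstraction $s\mapsto(\phi(s),\psi(s))$.
- The *merger* $\phi+\psi$ is the finest abstraction coarser than both. Its equivalence relation is generated by $\sim_\phi$ and $\sim_\psi$.

### 2.1 Previous Work

Model-irrelevance is the stochastic bisimulation of Givan et al. [6]. For Markov chains it is the lumpability of Kemeny and Snell [10], and such an abstraction is called a *lumping*. The same condition defines the balanced equivalence relations of a coupled cell network. Stewart [18] proved that these form a lattice, and that the intersection of two need not be balanced. Aguiar and Dias [1] and Neuberger et al. [13] compute the lattice of a given network, and [13] proves closure under merger for arbitrary sets of matrices. We know of no earlier determination of which lattices or families of partitions occur.

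Deterministic systems have a longer history. Their model-preserving partitions are closed under both operations [8], and the lattices they form are the duals of the congruence lattices of finite algebras (see Corollary 2). The *finite lattice representation problem* asked whether every finite lattice is such a congruence lattice. Pudlák and Tůma [16] proved that every finite lattice embeds as a sublattice in the lattice of equivalence relations on a finite set. Their theorem does not supply dynamics that preserve the embedded partitions and no others. Two recent preprints show that deterministic dynamics need not exist for any choice of embedding [14], and that the representable lattices form an undecidable class [15]. We show that stochastic dynamics always exist. Table 1 compares these results. En and Faenza [4] prove a universality theorem in a similar spirit for stable matchings.

| Objects | Closed under intersection? | Finite lattices that occur |
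|---|---|---|
| Sublattices of partition lattices | Yes | All [16] |
| Abstractions of a deterministic MDP | Yes [8] | Not all [14] |
| Lumpings of a Markov chain | Not always [13, 18] | All, with $N$ states for $N$ elements (Theorem 3) |
| Lumpings of a Markov chain | Required | All (Corollary 1) |

Table 1: Realizing lattices by partitions of finite sets.

Our proofs borrow parity secret sharing [9], a bound on null designs [5], a clique decomposition theorem [2], and the Möbius algebra of a lattice [17]. We also use the gadget of Cai, Fürer, and Immerman [3], which Grohe [7] used to simulate logic gates.

## 3 A Theory of Abstraction Spaces

### 3.1 Definitions and Basic Tools

For a signed measure $\nu$ on $S$, let $\phi_*\nu$ give the total mass of each class of $\phi$. We call $\nu$ *invisible* to $\phi$ if $\phi_*\nu=0$. It is then invisible to every coarser abstraction.

**Definition 1** *A kernel $P$* respects *$\phi$ if $P_s-P_t$ is invisible to $\phi$ whenever $s\sim_\phi t$. An abstraction $\phi$ is* model-irrelevant *if, for every action $a$, $R^a$ is constant on the classes of $\phi$ and $P^a$ respects $\phi$. The set of these abstractions, ordered by $\succeq$, is denoted $\Lambda(M)$.*

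Let $W_\phi$ be the space of real functions that are constant on the classes of $\phi$. It contains the constants and is closed under pointwise products. Directly from the definitions,

$$P\text{ respects }\phi\iff PW_\phi\subseteq W_\phi,\qquad \phi\succeq\psi\iff W_\phi\supseteq W_\psi,\qquad W_{\phi+\psi}=W_\phi\cap W_\psi .$$

**Definition 2** *A family of abstractions is* closed *if it contains $\phi_0$ and the merger of any two of its members.*

The display shows that $\Lambda(M)$ is closed. A closed family has a greatest element and greatest lower bounds, so it is a lattice.

The first lemma allows many actions to be folded into one.

**Lemma 1** *Given rational kernels $P^1,\dots,P^k$ on $S$, one can compute a kernel with positive rational entries that respects exactly the abstractions respected by all the $P^i$.*

**Proof** The uniform kernel respects every abstraction, so we may assume it is on the list. For each $\phi$, the vectors $c\in\mathbb R^k$ with $(\sum_i c_iP^i)W_\phi\subseteq W_\phi$ form a linear subspace. This subspace is proper exactly when some $P^i$ fails to respect $\phi$. Finitely many proper subspaces cannot contain every positive rational vector. Find by enumeration such a vector outside all of them, scale it to have sum one, and take $\sum_i c_iP^i$. □

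Abstractions $\phi_i$ of nonempty sets $X_i$ define a *product* abstraction of $X_1\times\dots\times X_k$, which applies $\phi_i$ to coordinate $i$. Refinement, intersection, and merger of products are all determined coordinatewise. For merger, this follows by changing one coordinate at a time. We need two special cases:

- The *power* $\phi^m$ applies $\phi$ to each coordinate of $X^m$. We put $\mathcal F^m=\{\phi^m:\phi\in\mathcal F\}$.
- If $\tau$ has classes $B_1,\dots,B_k$ and $\phi\succeq\tau$, then $\phi^\times$ applies $\phi$ to each coordinate of $B_1\times\dots\times B_k$. In particular, $\tau^\times$ is null.

Both $\phi\mapsto\phi^m$ and $\phi\mapsto\phi^\times$ are injective and preserve intersection and merger.

A *reset* is a map that overwrites one coordinate with a constant. A *copy* overwrites one coordinate with the value of another.

**Lemma 2** *An abstraction $\theta$ of $X_1\times\dots\times X_k$ is respected by all resets iff it is a product. An abstraction of $X^m$ is respected by all resets and copies iff it is a power.*

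**Proof** The "if" directions are immediate. Suppose all resets respect $\theta$. Write $s\sim_i t$ if some two $\theta$-equivalent tuples have $i$-th coordinates $s$ and $t$. Resetting the other coordinates shows that, in this case, *any* two tuples that have $i$-th coordinates $s,t$ and agree elsewhere are $\theta$-equivalent. Hence each $\sim_i$ is an equivalence relation, and changing one coordinate at a time shows that $\theta$ is their product. If copying coordinate $i$ to coordinate $j$ respects $\theta$, then $s\sim_i t$ implies $s\sim_j t$. So the copies force all factors to coincide. □

### 3.2 Closure Under Merger Is the Only Law

Let $\kappa(n)$ be the least integer such that the edges of every $n$-vertex graph can be covered by cliques $C_1,C_2,\dots$ with $\sum_j(|C_j|-1)\le\kappa(n)$. Using single edges gives $\kappa(n)\le\binom n2$. Balogh et al. [2, Theorem 1.4] prove that the edges of every $n$-vertex graph can be partitioned into cliques for which this sum is at most $(1+o(1))n^2/4$. Thus $\kappa(n)\le(1/4+o(1))n^2$.

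**Theorem 1** *Let $\mathcal F$ be a family of abstractions of a set $X$ with $n\ge2$ elements, and let $m\ge\kappa(n)$. The following are equivalent.*

1. *$\mathcal F$ is closed.*
2. *$\mathcal F^m=\Lambda(M)$ for some MDP $M$ on $X^m$.*
3. *$\mathcal F^m=\Lambda(M)$ for some one-action MDP $M$ on $X^m$ with positive rational transition probabilities.*

*When these hold and $\mathcal F$ contains the null abstraction, the rewards can be taken to be zero.*

Passing to a power preserves every relation expressed by refinement, intersection, and merger. So if such relations do not force a partition into every closed family containing some given partitions, they do not force it to be model-irrelevant either.

The main step is to build two distributions that can be told apart by a prescribed abstraction and its refinements, and by nothing else.

**Lemma 3** *Let $\phi$ be an abstraction of $X$ with at least two classes, and let $m\ge\kappa(n)$. There are rational probability distributions $\mu^+,\mu^-$ on $X^m$ such that*

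1. *$\phi^m_*\mu^+$ and $\phi^m_*\mu^-$ have disjoint supports, and*
2. *$\psi^m_*\mu^+=\psi^m_*\mu^-$ for every $\psi\not\succeq\phi$.*

**Proof** Join two points of $X$ by an edge if $\phi$ separates them. Cover the edges by cliques $C_1,\dots,C_r$, each of size at least two, with $\sum_j(|C_j|-1)\le m$. For a clique $C=\{c_1,\dots,c_k\}$, define a signed measure on $X^{k-1}$ by

$$\nu_C=\sum_{\sigma}\operatorname{sgn}(\sigma)\,\delta_{(c_{\sigma(1)},\dots,c_{\sigma(k-1)})},$$

where $\sigma$ ranges over the permutations of $\{1,\dots,k\}$ and $\delta$ denotes a point mass. A permutation is determined by its first $k-1$ values, so $\nu_C\ne0$. Suppose $c_i\sim_\psi c_j$ with $i\neq j$. Then the terms for $\sigma$ and $(i\,j)\circ\sigma$ have opposite signs and the same image under $\psi^{k-1}$. Hence $\nu_C$ is invisible to $\psi^{k-1}$.

Let $\nu$ be the product of $\nu_{C_1},\dots,\nu_{C_r}$ and a point mass on any remaining coordinates. It is a nonzero integer-valued measure on $X^m$. If $\psi\not\succeq\phi$, then $\psi$ identifies the ends of some edge, and this edge lies in some $C_j$. The image of a product measure under $\psi^m$ is the product of the images of its factors, so $\psi^m_*\nu=0$.

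Taking $\psi$ to be null shows that $\nu$ has total mass zero. Thus $\nu=c(\mu^+-\mu^-)$, where $c>0$ and $\mu^\pm$ are rational probability distributions with disjoint supports. They satisfy (2). Since $\phi$ is injective on each clique, $\phi^m$ is injective on the support of $\nu$, which gives (1). □

**Proof of Theorem 1** Clearly (3) implies (2). Also (2) implies (1), because $\Lambda(M)$ is closed and $\phi\mapsto\phi^m$ is injective and preserves the identity and mergers.

Assume (1), and let $\tau$ be the merger of all members of $\mathcal F$. We construct an MDP $M$ on $X^m$. All actions share one reward function, which assigns distinct integers to the classes of $\tau^m$ and is zero if $\tau$ is null. Every reset and every copy is an action. By Lemma 2, the abstractions that survive these requirements are exactly the $\phi^m$ with $\phi\succeq\tau$. They include all of $\mathcal F^m$.

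We add one more action for each $\phi\succeq\tau$ with $\phi\notin\mathcal F$. Such a $\phi$ is strictly finer than $\tau$, so Lemma 3 applies and supplies $\mu^\pm$. Let $\phi'$ be the merger of all members of $\mathcal F$ that are finer than $\phi$; there is at least one, namely $\phi_0$. Then $\phi'\in\mathcal F$ and $\phi'\succeq\phi$, so $\phi'$ is strictly finer than $\phi$. Choose a class $B$ of $\phi'$ that is a proper subset of a class of $\phi$. The new action has kernel

$$K_x=\begin{cases}\mu^+&\text{if }x_1\in B,\\ \mu^-&\text{if }x_1\notin B.\end{cases}$$

This kernel respects $\psi^m$ for every $\psi\in\mathcal F$:

- If $\psi\succeq\phi$, then $\psi\succeq\phi'$, so $B$ is a union of classes of $\psi$. States that are $\psi^m$-equivalent therefore have identical rows.
- If $\psi\not\succeq\phi$, all rows have the same image under $\psi^m$, by Lemma 3(2).

It does not respect $\phi^m$. Indeed, choose $u\in B$ and $v\notin B$ with $u\sim_\phi v$. The states $(u,\dots,u)$ and $(v,\dots,v)$ are $\phi^m$-equivalent, but by Lemma 3(1) the images of their rows have disjoint supports.

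Hence $\Lambda(M)=\mathcal F^m$. Applying Lemma 1 to the kernels of $M$ gives (3). □

The many-action MDP in this proof does not depend on a delicate notion of equality. Every abstraction outside $\mathcal F^m$ aggregates two states whose rewards differ by at least $1$, or whose abstract next-state distributions under some action have disjoint supports. So we obtain the same family if Definition 1 is relaxed to tolerate any error $\epsilon<1$ in rewards and in total variation.

### 3.3 The Necessary Power

The next theorem shows that Theorem 1 needs the power, and that its exponent is asymptotically optimal.

**Theorem 2** *Let $|X|=n\ge3$ and $d=\lfloor(n-1)^2/4\rfloor$. There is a closed family $\mathcal F$ on $X$ with the following property. If an MDP $M$ on $X^m$, with any number of actions, has $\Lambda(M)=\mathcal F^m$, then $m\ge d$ and some state-action pair has at least $2^{d-1}$ possible successors.*

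**Proof** Split $X$ into sets $Y$ and $Z$ with $(|Y|-1)|Z|=d$. Let $\beta$ have classes $Y$ and $Z$. Let $\alpha$ have $Z$ as one class and all other classes singletons. Put

$$\mathcal F=\{\phi_0,\alpha\}\cup\{\psi:\psi\not\succeq\beta\}.$$

The second set is closed under coarsening, so $\mathcal F$ is closed. Since $|Y|\ge2$, we have $\beta\notin\mathcal F$.

Suppose $\Lambda(M)=\mathcal F^m$. The null abstraction is in $\mathcal F$, so every $R^a$ is constant. Some action's kernel $P$ must therefore fail to respect $\beta^m$. Changing one coordinate at a time, we find $\beta^m$-equivalent states $x,x'$ that differ in a single coordinate and for which $\nu=P_x-P_{x'}$ is not invisible to $\beta^m$.

Let $u\ne v$ be their entries in that coordinate. If $u,v\in Z$, then $\nu$ would be invisible to $\alpha^m$, and hence to $\beta^m$. So $u,v\in Y$.

For $y\in Y\setminus\{v\}$ and $z\in Z$, let $\psi_{yz}$ be the finest abstraction that identifies $u$ with $v$ and $y$ with $z$. It belongs to $\mathcal F$, and $x,x'$ are $\psi_{yz}^m$-equivalent. Thus $\nu$ is invisible to $\psi_{yz}^m$.

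Fix $I\subseteq\{1,\dots,m\}$ with $|I|<d$. Take a variable $t_s$ for each $s\in X\setminus\{v\}$, set $t_v=t_u$, and define the polynomial

$$H(t)=\sum_{w\in X^m}\nu(w)\prod_{i\in I}t_{w_i}.$$

If $t_y=t_z$, the function $w\mapsto\prod_{i\in I}t_{w_i}$ is constant on the classes of $\psi^m_{yz}$, so $H(t)=0$. Hence $H$ is divisible by each of the $d$ pairwise nonproportional linear forms $t_y-t_z$. Its degree is less than $d$, so it is identically zero.

Encode $Y$ by $0$ and $Z$ by $1$, so that $\rho=\beta^m_*\nu$ is a nonzero function on $\{0,1\}^m$. Evaluating $H$ at the indicator of $Z$ gives

$$\sum_{b\in\{0,1\}^m}\rho(b)\prod_{i\in I}b_i=0\qquad\text{whenever }|I|<d.$$

Thus $\rho$ is orthogonal to every polynomial of degree less than $d$.

Such a function has at least $2^d$ points in its support [5]. To see this, suppose there are fewer. While more than one support point remains, choose a coordinate on which the remaining points disagree, and keep those taking a least frequent value. Each step at least halves the set, so one point remains after at most $d-1$ steps. The product of the corresponding factors $b_i$ or $1-b_i$ has degree less than $d$ and is nonzero at exactly one support point, contradicting orthogonality.

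It follows that $2^m\ge2^d$. It also follows that $\nu$ has at least $2^d$ support points, so $P_x$ or $P_{x'}$ has at least $2^{d-1}$. □

The least power that works for all closed families on $n$ points is therefore $(1/4+o(1))n^2$. The bound on successors is tight up to a constant factor in the exponent. If Lemma 3 is applied with single edges and $m=\binom n2$, every state-action pair in the many-action construction has at most $2^{\binom n2-1}$ successors.

### 3.4 Realizing Every Lattice

We now turn from families of partitions to their order types. The *dual* of a lattice is obtained by reversing its order.

**Corollary 1** *For every finite lattice $L$ there is a finite Markov chain $M$, with positive rational transition probabilities, such that $\Lambda(M)\cong L$ and $\Lambda(M)$ is closed under both intersection and merger.*

**Proof** One state suffices if $|L|=1$. Otherwise, apply the Pudlák–Tůma theorem [16] to the dual of $L$. This gives a family $\mathcal G$ of abstractions of a finite set that is closed under both operations and is isomorphic to $L$ under $\succeq$. Replacing the set by the classes of the finest member of $\mathcal G$, we may assume $\phi_0\in\mathcal G$.

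Form $\mathcal F=\{\phi^\times:\phi\in\mathcal G\}$ with respect to the coarsest member of $\mathcal G$. This family is isomorphic to $L$, is closed under both operations, and contains the identity and null abstractions. Apply Theorem 1. □

No such statement holds without randomness. The next corollary is our only result that depends on the preprints [14, 15]. They state, respectively, that some finite lattice is not the congruence lattice of any finite algebra, and that it is undecidable whether a given finite lattice is one.

**Corollary 2** *There is a finite Markov chain $M$ whose lumpings are closed under intersection and merger, but for which no finite deterministic MDP $M'$ has $\Lambda(M')\cong\Lambda(M)$. Given a rational Markov chain, it is undecidable whether such an $M'$ exists.*

**Proof** We first check the standard fact that the lattices $\Lambda(M')$ of deterministic MDPs are exactly the duals of congruence lattices of finite algebras.

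The congruences of an algebra are the equivalence relations preserved by the maps obtained from its operations by fixing all but one argument. Taking these maps and the identity as actions, with zero reward, gives one direction.

Conversely, let $M'$ be deterministic, and let the coarsest member $\tau$ of $\Lambda(M')$ have classes $B_1,\dots,B_k$. Each action $g$ maps each $B_i$ into some $B_j$. Equip $B_1\times\dots\times B_k$ with all resets and, for every such $g,i,j$, the map that overwrites $x_j$ with $g(x_i)$. By Lemma 2, the equivalence relations preserved by the resets are the $\phi^\times$ with $\phi\succeq\tau$. The other maps preserve $\phi^\times$ iff every action respects $\phi$. So the congruences of this algebra are the $\phi^\times$ with $\phi\in\Lambda(M')$.

The first claim now follows by applying Corollary 1 to the dual of the lattice in [14]. The second follows from [15] and the effective construction in Theorem 3 below. □

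The chains in Corollary 1 are very large. If closure under intersection is not required, much smaller ones exist.

**Theorem 3** *Given a lattice $L$ with $N$ elements, one can compute an $N$-state Markov chain $M$, with positive rational transition probabilities, such that $\Lambda(M)\cong L$. If $L$ is totally ordered, no MDP with fewer than $N$ states realizes it.*

**Proof** Take $S=L$, with least element $\bot$. For $b\in L$, let $f_b$ be the indicator of $\{x:x\ge b\}$. These functions form a basis of $\mathbb R^L$, since their matrix is unitriangular in any linear extension of $L$. They satisfy $f_\bot=1$ and $f_bf_c=f_{b\vee c}$.

For $u\in L$, define $\phi_u(x)=x\wedge u$. If $b\le u$, then $f_b(x)=f_b(x\wedge u)$. Also, $\phi_u$ has one class for each $b\le u$. Counting dimensions gives

$$W_{\phi_u}=\operatorname{span}\{f_b:b\le u\}.$$

In particular, $\phi_u\succeq\phi_v$ iff $u\ge v$.

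For $b\ne\bot$ and $c\le b$, let $T_{bc}$ be the linear map that sends $f_b$ to $f_c$ and every other basis function to zero. Let $U$ be the uniform kernel. Since $T_{bc}1=0$, the matrix $U+\epsilon T_{bc}$ is a rational kernel for small rational $\epsilon>0$. Since $U$ maps into the constants, this kernel respects $\phi$ iff $T_{bc}W_\phi\subseteq W_\phi$. All these kernels therefore respect every $\phi_u$.

Conversely, suppose they all respect $\phi$. Let $D$ be the set of $b$ such that $f_b$ has a nonzero coefficient in some member of $W_\phi$. If $b\in D$ and $c\le b$, then $f_c\in W_\phi$. This is clear for $b=\bot$, and otherwise follows by applying $T_{bc}$. Hence $W_\phi=\operatorname{span}\{f_b:b\in D\}$, and $D$ is nonempty and downward closed. Because $W_\phi$ is closed under products, $D$ is closed under $\vee$. So $D=\{b:b\le u\}$ for $u=\bigvee D$, and $\phi=\phi_u$. Lemma 1 completes the construction.

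Finally, a strictly finer abstraction has strictly more classes. A totally ordered family of $N$ abstractions therefore needs at least $N$ states. □

Alternatively, one can insist on sparse and reversible dynamics.

**Theorem 4** *For every lattice $L$ with $N\ge2$ elements, there is a simple 3-regular graph with at most $32N^2$ vertices, and a reward function on its vertices, such that the simple random walk $M$ on the graph has $\Lambda(M)\cong L$.*

**Proof** Call the elements of $L\setminus\{\bot\}$ *variables*. Consider the triples of variables $(x,x,y)$ with $y\le x$, together with all triples of variables $(x,y,x\vee y)$. There are at most $2N^2$ triples, and every variable has at least three occurrences in them.

For each triple $(x_1,x_2,x_3)$, create 16 vertices, grouped into seven *cells*. The *core* cell is $\{e\in\{\pm1\}^3:e_1e_2e_3=1\}$. For each position $i$ there is a *port* cell and a *link* cell, each a copy of $\{\pm1\}$. Add edges as follows.

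- Join each core vertex $e$ to vertex $e_i$ of port $i$, for $i=1,2,3$.
- Join each port to its link by the matching that preserves signs.
- For each variable, arrange the links of its occurrences in a cycle, and join consecutive links by the matching that preserves signs.

The graph is simple and 3-regular. Give each cell its own reward value.

Reward is constant on the classes of $\phi$ iff $\phi$ refines the cells. In that case $W_\phi$ is the direct sum of its restrictions $W_C$ to the cells $C$. The walk respects $\phi$ iff, for all cells $C,C'$, the corresponding block of the adjacency matrix maps $W_C$ into $W_{C'}$.

Call a two-vertex cell *split* if $\phi$ separates its vertices. The conditions for a matching say that its two cells are both split or both unsplit. So all ports and links of a variable behave alike. Let $D$ be the set of variables whose cells are split.

The functions $1,e_1,e_2,e_3$ form a basis on a core $C$. Let $\sigma$ be the sign function on port $i$. The block from this port to $C$ sends $1$ to $1$ and $\sigma$ to $e_i$. The reverse block sends $1$ to $2$, $e_i$ to $2\sigma$, and $e_j$ to $0$ for $j\ne i$. So a split port requires $e_i\in W_C$, and an unsplit port requires the coefficient of $e_i$ to vanish throughout $W_C$. Together the conditions say exactly that

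$$W_C=\operatorname{span}\big(\{1\}\cup\{e_i:x_i\in D\}\big).$$

If zero, one, or three positions are split, this space comes from a partition of $C$ into one, two, or four classes. If exactly two are split, it comes from no partition, because the product of two of the $e_i$ is the third.

Thus $\Lambda(M)$ is isomorphic to the collection of sets $D$ for which no triple has exactly two positions in $D$, ordered by inclusion. The triples $(x,x,y)$ say that $D\cup\{\bot\}$ is downward closed. Given this, the triples $(x,y,x\vee y)$ say that it is closed under $\vee$. The possible sets $D\cup\{\bot\}$ are therefore exactly the sets $\{b:b\le u\}$ with $u\in L$. □

### 3.5 The Other Four Types

The remaining types in [11] ask that the states in a class share their $Q^\pi$-values for all policies $\pi$, their $Q^*$-values, an optimal action and its value, or just an optimal action. If $\pi$ ranges over all ground policies, each of these conditions passes to refinements. Every partition between two comparable abstractions of such a type is then of that type, so every interval is a product of full partition lattices.

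However, model-irrelevance does not imply $Q^\pi$-irrelevance when policies may distinguish aggregated states [12]. The implication does hold if, in testing $\phi$, one uses only stationary policies that are constant on the classes of $\phi$. Under this reading, $Q^\pi$-irrelevance realizes every pattern constructed above.

**Theorem 5** *For every one-action MDP $M$, there is a two-action MDP on the same states whose $Q^\pi$-irrelevance abstractions, in this sense, are exactly the members of $\Lambda(M)$.*

**Proof** Let $M$ have kernel $P$ and reward $R$. Give both actions the kernel $P$, with rewards $R$ and $R+1$. Put $G=(I-\gamma P)^{-1}=\sum_{t\ge0}\gamma^tP^t$. If $\pi$ takes the second action in state $s$ with probability $p(s)$, the values of the two actions are $GR+(G-I)p$ and this function plus one. For $\phi\in\Lambda(M)$ and $p\in W_\phi$, both lie in $W_\phi$.

Conversely, suppose they lie in $W_\phi$ for every $\{0,1\}$-valued $p\in W_\phi$. Taking $p=0$ gives $GR\in W_\phi$. Taking $p$ to be the indicator of each class then gives $GW_\phi\subseteq W_\phi$. Equality holds because $G$ is invertible. So $I-\gamma P$ preserves $W_\phi$, and hence so does $P$. Finally, $R=(I-\gamma P)GR\in W_\phi$. □

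### 3.6 Summary

Abstractions defined by a fixed collection of values can be refined freely, so their intervals have a rigid form. For model-irrelevance, refining an abstraction changes both what it knows and what it must predict. With random transitions, this is enough to produce every lattice and, after passing to a power, every closed family.

## 4 Case Studies

The first example, PARITY, shows the mechanism of Theorem 1 in a small setting. A state consists of three bits. The next state $x'$ is uniform among the four states with $x_1'\oplus x_2'=x_3$. Keeping only the first bit is a lumping, because its next value is always a fair coin. The same is true of the second bit. Their intersection is not a lumping: the two next bits together reveal $x_3$, which the abstraction has discarded.

The second example, DIAMOND, illustrates Theorem 3. The lattice has elements $\bot,1,2,3,\top$, with $1,2,3$ pairwise incomparable. With the states in this order, take

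$$P=\frac1{10}\begin{pmatrix}6&2&1&1&0\\7&2&0&0&1\\6&1&2&0&1\\5&1&0&3&1\\6&0&0&1&3\end{pmatrix}.$$

Modulo constants, $P$ has eigenvectors $f_1,f_2,f_3$ and $g=f_\top-f_1-f_2/2-f_3/3$, with distinct eigenvalues $0.1,0.2,0.3$ and $0$. Any invariant $W_\phi$ is thus spanned by the constants and some of these four functions. If it contains $g$, then $\phi=\phi_0$, because $g$ is injective. If it contains two of the $f_i$, it contains their product $f_\top$, and so must contain $g$.

There are therefore exactly five lumpings: the identity, the null abstraction, and the three partitions that separate $\{i,\top\}$ from the rest. No two of the last three intersect in a lumping.

The last example concerns factored MDPs, whose states are all assignments to $k$ variables. Call a set $I$ of variables *sufficient* if the projection onto $I$ is model-irrelevant. The merger of the projections onto $I$ and $J$ is the projection onto $I\cap J$. So the sufficient sets include the full set and are closed under set intersection.

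If the next-state variables are conditionally independent given the state and action, the sufficient sets are closed under union as well. Without that independence, nothing more can be said. Any collection of sets that includes the full set and is closed under intersection gives a closed family of projections of $\{0,1\}^k$. Theorem 1 then yields an MDP with $k$ variables, each ranging over $\{0,1\}^m$, whose model-irrelevance abstractions are those projections and no others.

## 5 Conclusions

We have characterized, up to powers, the families of model-irrelevance abstractions of finite MDPs, and found the necessary power asymptotically. In particular, the finite lattice representation problem has a positive answer for stochastic dynamics. For abstraction discovery, the results mean that merger is the only general way to deduce new model-irrelevance abstractions from known ones using refinement, intersection, and merger alone. Any further inference must use more information, such as determinism or conditional independence.

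Two questions remain open. First, we have not found the exact optimal power, which lies between $\lfloor(n-1)^2/4\rfloor$ and $\kappa(n)$. Second, we have not combined the sparsity of Theorem 4 with the closure under intersection of Corollary 1. Is there a constant $r$ such that every finite lattice is realized, with closure under intersection, by an MDP having at most $r$ successors per state-action pair? By [14], $r=1$ does not suffice. Theorem 2 shows that no bounded-successor version of Theorem 1 exists, so a positive answer would need a different argument.
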